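\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof:}{\hfill$\square$\vskip.5cm}
\begin{document}

\begin{center}
{\sc\Large A Short Proof of a Thermodynamic Limit\\ Criterion for Mean-Field Spin Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1truecm}

\begin{abstract}\noindent
Consider $N$ Ising spins with Hamiltonian $H_N=-Ng(m_N)$, where $m_N$ is the
magnetization and $g$ is bounded. Bianchi, Contucci and Giardin\`a proved by
interpolation that if the Boltzmann-Gibbs states satisfy
$$
\omega_N(H_N)\;\ge\;\omega_N(H_{N_1}+H_{N_2})
$$
whenever $N=N_1+N_2$, then $N^{-1}\ln Z_N$ converges to its infimum, which is
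finite. We give a self-contained proof of a few lines, based on
$e^x\ge 1+x$, which does not need $g$ to be bounded. We also recover the
existence of the limit for continuous $g$ without polynomial approximation, and
show by an example that the condition above does not make the free energy
density monotone in $N$.
\end{abstract}
\newpage

\section{Introduction}

The couplings of a mean-field model depend on its size, so the classical
construction of the thermodynamic limit for short range forces \cite{Ru} does
not apply to it. For the Sherrington-Kirkpatrick model, Guerra and Toninelli
\cite{GT} overcame this by interpolating between a system and two
independent parts of it. Bianchi, Contucci and Giardin\`a \cite{BCG} then obtained
a criterion for Hamiltonians that are functions of the magnetization: the limit
exists if cutting the system in two never raises its energy, on average in the
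Gibbs state of the uncut system. Their proof introduces an interpolating
Hamiltonian, differentiates its pressure twice, uses convexity to carry the sign
of the first derivative from one endpoint to the whole interval, integrates, and
invokes the limit theorem for subadditive sequences. The criterion was later
applied to bipartite models in \cite{GC}.

In this note we prove the criterion with no interpolation. The ratio
$Z_{N_1}Z_{N_2}/Z_N$ is the Gibbs average of an exponential, and the hypothesis
says that the exponent has nonnegative mean. Hence the ratio is at least one.
This replaces the three lemmas of \cite{BCG}. The whole proof, including the
passage to the limit, is in Section 3 and quotes no other result.

Both ingredients are classical. The first is a weak form of the
Gibbs-Bogoliubov inequality \cite{Pe,Is}. The closest statement we know is the
lower bound on the free energy of an interface given by Delle Site, Ciccotti and
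Hartmann \cite[Theorem 1]{DCH}, who derive it from the positivity of relative
entropy. The Gibbs-Bogoliubov inequality also appears in \cite{GC}, where it
serves to bound the pressure from below. The second ingredient is Fekete's
argument \cite{Fe}, which we write out. Other routes to subadditivity are known
for particular mean-field models: a pointwise comparison of Hamiltonians under
a convexity assumption \cite{Gu,KS}, and the Gibbs variational principle together
with subadditivity of the entropy for $n$-body interactions \cite{St,KS}.
Our contribution is the observation that the two ingredients above
prove the criterion in full. We have not found this derivation in the literature.

\section{Definitions and Results}

Fix an inverse temperature $\beta>0$ and a function $g:[-1,1]\to\R$. For
$\sigma\in\Sigma_N=\{-1,1\}^N$ put
\begin{equation}\label{H}
m_N(\sigma)=\frac1N\sum_{i=1}^N\sigma_i\,,\qquad H_N(\sigma)=-Ng(m_N(\sigma))\,.
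\end{equation}

\begin{definition}
The partition function, the pressure and the Boltzmann-Gibbs state are
$$
Z_N=\sum_{\sigma\in\Sigma_N}e^{-\beta H_N(\sigma)},\qquad
\alpha_N=\frac{\ln Z_N}{N},\qquad
\omega_N(O)=\frac1{Z_N}\sum_{\sigma\in\Sigma_N}O(\sigma)e^{-\beta H_N(\sigma)} .
$$
The free energy density is $f_N=-\alpha_N/\beta$. For $N=N_1+N_2$, the
interaction energy of the two blocks is
$$
U(\sigma)=H_N(\sigma)-H_{N_1}(\sigma_1,\ldots,\sigma_{N_1})
-H_{N_2}(\sigma_{N_1+1},\ldots,\sigma_N)\,.
$$
\end{definition}

The following is Theorem 1 of \cite{BCG}, with the assumption that $g$ is
bounded removed.

\begin{theorem}\label{main}
Let $H_N$ be given by (\ref{H}). Suppose that for all $N_1,N_2\ge1$, with
$N=N_1+N_2$,
\begin{equation}\label{hyp}
\omega_N(H_N)\;\ge\;\omega_N(H_{N_1}+H_{N_2})\,,
\qquad\mbox{that is,}\qquad \omega_N(U)\ge0\,.
\end{equation}
Then
$$
\lim_{N\to\infty}\alpha_N\;=\;\inf_N\alpha_N\;>\;-\infty\,.
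$$
\end{theorem}

\section{Proof}

\noindent{\bf Proof of THEOREM \ref{main}.}
The sum of $e^{-\beta(H_{N_1}+H_{N_2})}=e^{\beta U}e^{-\beta H_N}$ over
$\Sigma_N$ factorizes into $Z_{N_1}Z_{N_2}$. So, by $e^x\ge1+x$ and (\ref{hyp}),
\begin{equation}\label{key}
\frac{Z_{N_1}Z_{N_2}}{Z_N}\;=\;\omega_N\big(e^{\beta U}\big)
\;\ge\;1+\beta\,\omega_N(U)\;\ge\;1\,.
\end{equation}
Fix $n$. By (\ref{key}), $Z_{N+n}\le Z_Ne^{n\alpha_n}$, so the quantity
$N(\alpha_N-\alpha_n)=\ln Z_N-N\alpha_n$ does not increase when $N$ is replaced
by $N+n$. It is therefore bounded above by the largest of its first $n$ values,
and dividing by $N$ gives $\limsup_N\alpha_N\le\alpha_n$. As $n$ is arbitrary,
$$
\limsup_{N\to\infty}\alpha_N\;\le\;\inf_n\alpha_n\;\le\;\liminf_{N\to\infty}\alpha_N\,.
$$
Finally, the term $\sigma=(1,\ldots,1)$ of $Z_N$ gives $\alpha_N\ge\beta g(1)$.
\hfill$\square$

\begin{remark}
The form (\ref{H}) enters only in the last line. For arbitrary Hamiltonians
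$H_N:\Sigma_N\to\R$ satisfying (\ref{hyp}), the proof gives
$\lim_N\alpha_N=\inf_N\alpha_N\in[-\infty,\infty)$.
\end{remark}

\begin{remark}
The lower bound in \cite{BCG} is written with $\max g$ in place of $g(1)$. That
version can fail, because $m_N$ need not take a value at which $g$ is maximal.
The slip does not affect their theorem.
\end{remark}

\section{Applications}

Nothing in this section is needed for Theorem \ref{main}. We first recover two
existence results of \cite{BCG}.

\begin{corollary}\label{convex}
If $g:[-1,1]\to\R$ is convex, then $\alpha_N$ converges to
$\inf_N\alpha_N>-\infty$.
\end{corollary}

\begin{proof}
as in \cite{BCG}, $m_N$ is the average of the two block magnetizations with
weights $N_1/N$ and $N_2/N$. Thus $U\ge0$ pointwise, and (\ref{hyp}) holds.
\end{proof}

Continuous functions are reached in \cite{BCG} through auxiliary Hamiltonians
for polynomials and the Stone-Weierstrass theorem. Using the identity in
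(\ref{key}) with many blocks avoids both steps. We keep from \cite{BCG} the use of
permutation symmetry, and borrow the second moment estimate familiar from
Bernstein's proof of the Weierstrass theorem.

\begin{proposition}\label{cont}
If $g:[-1,1]\to\R$ is continuous, then $\alpha_N$ has a finite limit, whether or
not (\ref{hyp}) holds.
\end{proposition}

\begin{proof}
let $K=\max|g|$, so that $|\alpha_N-\ln2|\le\beta K$. Given $\eps>0$, uniform
continuity provides $C\ge0$ such that $|g(x)-g(y)|\le\eps+C(x-y)^2$ on
$[-1,1]^2$. For $n<N$, let $m_n$ be the magnetization of the first $n$ spins and
let $c=\omega_N(\sigma_1\sigma_2)$. Permutation symmetry gives
$\omega_N(m_nm_N)=\omega_N(m_N^2)$, whence
$$
\omega_N\big((m_n-m_N)^2\big)=\omega_N(m_n^2)-\omega_N(m_N^2)
=(1-c)\Big(\frac1n-\frac1N\Big)\le\frac2n\,.
$$
Write $N=qn+r$ with $0\le r<n$, and cut the system into $q$ blocks of size $n$
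and $r$ single spins. Let $V$ be $H_N$ minus the sum of the Hamiltonians of
these pieces. By symmetry,
\begin{align*}
-\omega_N(V)&=qn\,\omega_N\big(g(m_N)-g(m_n)\big)
+r\,\omega_N\big(g(m_N)-g(\sigma_1)\big)\\
&\le N(\eps+2C/n)+2nK\,.
\end{align*}
Jensen's inequality gives
$Z_n^qZ_1^r/Z_N=\omega_N(e^{\beta V})\ge e^{\beta\omega_N(V)}$. Taking
logarithms, dividing by $N$ and letting $N\to\infty$, we find
$$
\limsup_{N\to\infty}\alpha_N\;\le\;\alpha_n+\beta(\eps+2C/n)\,.
$$
Now take the lower limit as $n\to\infty$, and then let $\eps\to0$.
\end{proof}

\subsection{Examples}

\begin{enumerate}
\item {\bf The Curie-Weiss models.}

The $p$-spin model has $g(x)=x^p$. Corollary \ref{convex} covers even $p$.
Proposition \ref{cont} covers every $p\ge1$, as well as finite linear
combinations with coefficients of either sign.

\item {\bf A model whose free energy is not monotone.}

The abstract of \cite{BCG} describes $f_N$ as increasing with $N$, although their
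theorem makes no such assertion. Condition (\ref{hyp}) does not in fact imply
monotonicity, so the passage to the limit in Section 3 cannot be replaced by
monotone convergence.

Take $\beta=1$, $0<\eps\le1/10$, and the bounded function
$$
g(x)=\frac{1-x}{2}\,\ln\eps-\phi(x)\,,\qquad
\phi(x)=\begin{cases}0,&|x|=1,\\ 3,&0<|x|<1,\\ 5,&x=0.\end{cases}
$$
A configuration with $k$ negative spins has weight $\eps^ke^{-N\phi(m_N)}$. Hence
$$
\alpha_2=e^{-10}\eps+O(\eps^2)\,,\qquad \alpha_3=e^{-9}\eps+O(\eps^2)\,,
$$
and $f_3<f_2$ once $\eps$ is small enough.

We check (\ref{hyp}). The affine part of $g$ cancels in $U$, leaving
$$
U=\sum_{i=1,2}N_i\big(\phi(m_N)-\phi(m_{N_i})\big),
$$
where $m_{N_i}$ is the magnetization of block $i$. Thus $U\ge0$ if
$m_N\in\{0,\pm1\}$, which settles $N=2$. For $N\ge3$, let $S$ be the set of the
other configurations. They have weight $e^{-3N}\eps^k$, so it suffices to prove
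$$
N_1T_1+N_2T_2\ge0\,,\qquad\mbox{where}\quad
T_i=\sum_{\sigma\in S}\eps^k\big(3-\phi(m_{N_i})\big).
$$
Put $r=N-N_i$ and $W=(1+\eps)^r$. Negative terms in $T_i$ occur only when
$N_i=2l$ and $m_{N_i}=0$. Their total size is at most
$2\binom{2l}{l}\eps^lW\le4\eps W$. The configurations of $S$ in which block $i$
is entirely positive contribute $3P$, where
$$
P=\sum_{1\le j\le r,\;j\ne N/2}\binom rj\eps^j\,.
$$
If the term $j=N/2$ is omitted, then $j\ge2$ and $r\le2j-1$, so that term is at
most $\eps$ times the preceding one. Hence $W-1\le(1+\eps)P$. For $r\ge2$ we have
$W-1\ge2\eps W/(1+\eps)^2$, and therefore
$$
T_i\;\ge\;3P-4\eps W\;\ge\;\eps W\Big(\frac6{(1+\eps)^3}-4\Big)\;\ge\;0\,.
$$
This settles the case $N_1,N_2\ge2$. If instead one block is a single spin, say
$N_2=1$, then $T_1\ge3\eps-4\eps(1+\eps)\ge-2\eps$, while
$T_2=3\sum_{\sigma\in S}\eps^k\ge3N\eps$. Again $N_1T_1+N_2T_2\ge0$.
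\end{enumerate}

\end{document}
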